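# Minimax Sample Sizes for Mixed-Integer Convex Stochastic Programs with Light-Tailed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, the worst-case number of observations needed to solve a mixed-integer convex stochastic program with light-tailed costs. The feasible region consists of the mixed-integer points of a compact convex set in $\mathbb R^d$. The cost is convex in every scenario, and cost differences between feasible points have sub-exponential norm at most a known $B$. For $\epsilon\le B/20$ and $\alpha\le1/4$, we show that order $(B/\epsilon)^2(d+\ln(1/\alpha))$ independent observations are necessary and sufficient to find an $\epsilon$-optimal solution with probability $1-\alpha$. The bound does not involve the number of feasible points, the diameter or a Lipschitz constant. It is attained by solving the sampling approximation over a distribution-free set of $(B/\epsilon)^{O(d)}$ feasible points. For bounded cost differences we obtain two further results. On a finite region $X$, the ordinary sampling approximation needs the factor $\ln|X|$ only in a term of order $1/\epsilon$, where it is unavoidable in general. There is also a fixed-width stopping rule that is valid in finite samples and adapts to the variance. The results concern sample size, not running time.

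**Key words.** Stochastic programming; Monte Carlo sampling; mixed-integer convex optimization; sample size; stopping rules

## 1 Introduction

This paper concerns the stochastic program

$$z^*=\min_{x\in X}Ef(x,\tilde\xi),\tag{SP}$$

when the distribution of $\tilde\xi$ is accessed only through independent and identically distributed (i.i.d.) observations $\tilde\xi^1,\tilde\xi^2,\dots$. The expectation is finite on $X$, and an optimal solution $x^*$ is assumed to exist. The usual approximation of (SP) is

$$\min_{x\in X}\ \bar f_n(x),\qquad \bar f_n(x)=\frac1n\sum_{i=1}^nf(x,\tilde\xi^i).\tag{SP$_n$}$$

Let $\Lambda=\mathbb Z^p\times\mathbb R^{d-p}$, where $d\ge1$ and $0\le p\le d$. We study programs with the following properties.

(B1) $X=C\cap\Lambda\ne\emptyset$, where $C\subset\mathbb R^d$ is compact and convex.

(B2) $f(\cdot,\xi)$ is real-valued and convex on $C$ for every $\xi$, and $f(x,\cdot)$ is measurable for every $x\in C$.

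(B3) $E\exp\big(|f(x,\tilde\xi)-f(y,\tilde\xi)|/B\big)\le e$ for all $x,y\in X$, where $B>0$ is known.

Some results use a stronger form of (B3).

(B3′) $|f(x,\xi)-f(y,\xi)|\le B$ for all $x,y\in X$ and all $\xi$.

The main examples are two-stage programs with a bounded continuous, integer or mixed-integer first stage and finite-valued, light-tailed linear recourse. Integer recourse generally violates (B2).

Bayraksan and Pierre-Louis [7] ask how to stop sampling at the smallest sample size that gives a prescribed accuracy $\epsilon$. They focus on two-stage programs with continuous or integer first stage, and they find the theoretical estimates far too conservative. For finite $X$ and cost differences with sub-Gaussian parameter $\sigma$, the classical estimate [18] is of order

$$\frac{\sigma^2}{\epsilon^2}\Big(\ln|X|+\ln\frac1\alpha\Big).\tag{1}$$

With continuous variables, $\ln|X|$ is replaced by the logarithm of a covering number, which depends on a Lipschitz constant and on the diameter of $X$ [23].

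We identify the order of the smallest sample size that works throughout the class (B1)–(B3). For $\epsilon\le B/20$, $\alpha\le1/4$ and every $p$, it is

$$\frac{B^2}{\epsilon^2}\Big(d+\ln\frac1\alpha\Big).\tag{2}$$

Thus, in the worst case, a general integer variable costs no more observations than a binary or a continuous one, up to a constant factor. The lower bound holds even for the expected sample size of sequential procedures. It follows a standard pattern, and the contribution is the upper bound.

The upper bound has two ingredients. The first is geometric. Every region satisfying (B1) contains $(1/\eta)^{O(d)}$ points among which *every* bounded convex function attains its infimum over $X$ to within a fraction $\eta\le1/2$ of its range (Theorem 6). The difficulty is that these points must be feasible: the usual device of shrinking toward an interior point destroys integrality.

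The second ingredient shows that convexity removes the cardinality of a finite candidate set from the leading term of (1). For instance, let $X$ be finite, let (B1), (B2) and (B3′) hold, and let $\sigma^2$ bound the variances of cost differences. For $\epsilon\le B$, problem (SP$_n$) itself then needs a sample size of order at most

$$\frac{\sigma^2}{\epsilon^2}\Big(d+\ln\frac1\alpha\Big)+\frac B\epsilon\Big(d+\ln\frac{|X|}\alpha\Big).\tag{3}$$

If every solution of (SP$_n$) is to be $\epsilon$-optimal, the term $(B/\epsilon)\ln|X|$ cannot be removed, even when $d=2$. For purely binary variables $\ln|X|\le d$, so the gain over (1) concerns general integer and mixed-integer variables.

Several lines of earlier work are close to ours. For continuous convex programs, Liu and Tong [20] and Bartl and Mendelson [4] give sharper bounds under conditions on derivatives or curvature. Cheng, Zheng, Molinaro and Basu [11] treat integer variables, for Lipschitz costs on subsets of $\ell_\infty$ and $\ell_2$ balls and for smooth strongly convex costs. Their $\ell_\infty$ result needs no convexity. Its scale, however, is the Lipschitz constant times the radius, which can exceed $B$ by an arbitrary factor. For the related problem of random convex constraints, [9, 13] give bounds that are free of $|X|$ but proportional to $2^p$.

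Two further papers influenced our arguments. Feldman [15] shows that sample average minimization can fail for bounded convex costs in the plane, and we adapt his example. Carmon, Livni and Yehudayoff [10] discovered a two-term bound like (3) for Lipschitz convex costs on a convex domain. They separate the cost into its linearization at $x^*$ and a nonnegative remainder. That step uses first-order optimality, which fails at an integer optimum. We recover its effect on each of $2^p$ pieces of the region. We know of no published bound of the form (2) or (3) for general integer variables under these assumptions.

Our results differ from those of [7] in three respects. We do not assume that (SP$_n$) eventually solves (SP) exactly, although we do require convexity and a known $B$. Our stopping rule, given under (B3′), has its stated coverage at each $\epsilon$ and not only as $\epsilon\downarrow0$. Finally, we compare sample sizes with a lower bound that holds for all procedures.

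Section 2 fixes notation and records a tail bound. In §3 we prove the geometric theorem, and in §4 we establish (2) and (3). The sequential procedure appears in §5, and §6 concludes.

## 2 Optimality Gaps and Their Variability

We replace $C$ by $\operatorname{conv}X$, which leaves (B1)–(B3) intact. The letters $c,c_0,c_1$ denote absolute constants, and $c$ may change from line to line. For $0<\epsilon\le B$ and $0<\alpha<1$, put

$$M=B/\epsilon,\qquad D=d+\ln(1/\alpha).$$

For $x\in C$, let $g(x)=f(x,\tilde\xi)-f(x^*,\tilde\xi)$ and $\mu_x=Eg(x)$. On $X$, $\mu_x$ is the optimality gap, and Jensen's inequality gives $0\le\mu_x\le B$. By (B2), $\mu_x$ is a well-defined convex function on $C$ with values in $[-\infty,B]$.

For $x\in X$, define

$$u_x=\frac{g(x)}{\mu_x+\epsilon},\qquad\kappa_\epsilon=\sup_{x\in X}\operatorname{Var}u_x.$$

Then $0\le Eu_x\le1$. The quantity $\kappa_\epsilon$ measures the hardest single comparison with $x^*$, discounting points whose gap is large. It is at most $\sigma^2/\epsilon^2$ if $\sigma^2$ bounds the variances of the $g(x)$. It is also at most $4M^2$ under (B3), and at most $M^2$ under (B3′).

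To treat both tail conditions together, set

$$T=3M\ \text{ under (B3′)},\qquad T=6M\ln(36eM^2)\ \text{ under (B3) alone}.$$

**Lemma 1** *Assume (B3). Let $Z$ be a linear combination of finitely many $u_x$ and the constant $1$, with absolute coefficients summing to at most $3$. Then*

$$EZ^2\le T\,E|Z|+2.\tag{4}$$

*If $EZ=0$, the mean $\bar Z$ of $n$ independent copies of $Z$ satisfies, for $s>0$,*

$$P\Big(|\bar Z|>\sqrt{2(EZ^2+2)s/n}+Ts/n\Big)\le2e^{-s}.\tag{5}$$

**Proof.** We first show that $E|Z|^k1\{|Z|>T\}\le k!\,T^{k-2}$ for $k\ge2$. Under (B3′) the left side is zero. Under (B3), convexity of the exponential gives $Ee^{|Z|/(3M)}\le e$. Moreover,

$$|Z|^k1\{|Z|>T\}\le k!\,(6M)^k\,e^{|Z|/(6M)}\,e^{(|Z|-T)/(6M)}.$$

The expectation is therefore at most $k!(6M)^{k-2}\le k!\,T^{k-2}$.

The case $k=2$ gives (4). For general $k$ we obtain $E|Z|^k\le\frac{k!}2(EZ^2+2)T^{k-2}$. This is the moment condition under which Bernstein's inequality [8, Theorem 2.10] gives (5). ■

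## 3 Small Sets of Near-Optimal Solutions

This section involves no sampling. We begin with the integer version of Helly's theorem.

**Theorem 2 ([14])** *If finitely many convex sets in $\mathbb R^p$ have no common point in $\mathbb Z^p$, then at most $2^p$ of them already have no common point in $\mathbb Z^p$.*

The following consequence is standard. It underlies duality for mixed-integer convex minimization [3].

**Lemma 3** *Let $Z\subset\mathbb R^d$ be compact, convex and disjoint from $\Lambda$. Every finite $Y\subset\Lambda$ can be split into at most $2^p$ parts whose convex hulls are disjoint from $Z$.*

**Proof.** We may assume $Z\ne\emptyset$, so that $p\ge1$. The projection $Z'$ of $Z$ onto the first $p$ coordinates contains no integer point. Take a box $R$ containing the projection of $Y$. For each integer point $z\in R$, choose a closed half-space $H_z$ that contains $Z'$ but not $z$.

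The sets $R\cap H_z$ have no common integer point. By Theorem 2, the complements of at most $2^p$ of the $H_z$ cover $R\cap\mathbb Z^p$. These complements are convex and miss $Z'$. Assign each point of $Y$ to one that contains its projection. ■

The next lemma is a version, for means, of the integer centerpoint theorem [5].

**Lemma 4** *For every finitely supported probability measure $\pi$ on $\Lambda$, there is a probability measure $\pi'\le2^p\pi$ whose mean lies in $\Lambda$.*

**Proof.** The means of the probability measures $\pi'\le2^p\pi$ form a compact convex set $Z$. Suppose $Z$ misses $\Lambda$, and split the support of $\pi$ as in Lemma 3. Some part has mass at least $2^{-p}$. The mean of $\pi$ conditioned on that part lies both in $Z$ and in the convex hull of the part, a contradiction. ■

The mean in Lemma 4 may be very close to the boundary of $C$. We show that the measure must then concentrate at the scale of the room available around its mean. The proof adapts the entropy argument of [16] for an inequality of Milman and Pajor [22]. The sets $L_z$ below are Macbeath regions, which are used for continuous coverings in [2].

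**Lemma 5** *Let $\pi$ be a finitely supported probability measure on $\mathbb R^d$ with mean $b$, and let $Q$ be the convex hull of its support. For each integer $q\ge2$, the support has a subset $A$ with $\pi(A)\ge(4q)^{-d}$ such that*

$$b+(q-1)(x'-x)\in Q\qquad\text{for all }x,x'\in A.$$

**Proof.** Translate so that $b=0$, and work in the span of $Q$, of dimension $j$. The case $j=0$ is trivial. Otherwise, $0$ is an interior point of $Q$. For $z\in Q$ put $L_z=(Q-z)\cap(z-Q)$, and let $L=L_0$. Since

$$L_{\lambda z+(1-\lambda)z'}\supseteq\lambda L_z+(1-\lambda)L_{z'},\qquad0\le\lambda\le1,$$

the Brunn–Minkowski inequality shows that $\ln\operatorname{vol}L_z$ is concave in $z$.

Write $\mathcal H$ for differential entropy. Consider the class of random vectors in $Q$ with mean zero and bounded density. Let $\mathcal H^*$ be the supremum of $\mathcal H$ over this class. It is finite, because it lies between $\ln\operatorname{vol}L$ and $\ln\operatorname{vol}Q$.

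Take independent copies $W,W'$ of a member of the class. Their average $S$ is also a member, and $W-W'\in2L_S$. The map $(W,W')\mapsto(S,W-W')$ preserves volume. Hence

$$2\mathcal H(W)=\mathcal H(S)+\mathcal H(W-W'\mid S)\le\mathcal H^*+E\ln\operatorname{vol}(2L_S)\le\mathcal H^*+\ln\operatorname{vol}(2L),$$

where the last step is Jensen's inequality with $ES=0$. Taking the supremum over $W$ gives

$$\mathcal H^*\le\ln\operatorname{vol}(2L).\tag{6}$$

Now set $\delta=1/(2q-2)$. Let $V$ have law $\pi$, and let $U$ be independent of $V$ and uniform on $\delta L$. Then $(V+U)/(1+\delta)$ belongs to the class. The density of $V+U$ is at most $m/\operatorname{vol}(\delta L)$, where $m=\max_z\pi(z+\delta L)$. By (6),

$$\ln\frac{\operatorname{vol}(\delta L)}m\le\mathcal H(V+U)\le\ln\operatorname{vol}\big(2(1+\delta)L\big).$$

Thus $m\ge(\delta/(2+2\delta))^j=(4q-2)^{-j}\ge(4q)^{-d}$. Let $A$ be the part of the support in a maximizing translate of $\delta L$. For $x,x'\in A$, we have $(q-1)(x'-x)\in2(q-1)\delta L=L\subseteq Q$. ■

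We can now prove the geometric theorem. A first rounding step uses residues modulo a multiple of $d$, an idea also used in [12]. That step alone would leave a term $d\ln d$ in the sample size. Lemmas 4 and 5 remove it.

**Theorem 6** *Assume (B1), and let $q\ge2$ be an integer. There is a set $Y_q\subseteq X$, depending only on $X$ and $q$, with*

$$|Y_q|\le(4q)^{2d+1},$$

*such that every convex function $F:\operatorname{conv}X\to[-\infty,\infty)$ that is bounded on $X$ satisfies*

$$\min_{Y_q}F\le\inf_XF+\frac2q\Big(\sup_XF-\inf_XF\Big).\tag{7}$$

**Proof.** For $x,y\in X$, say that $y$ *covers* $x$ if $y\in(1-1/q)x+(1/q)C$.

*Step 1: a set $Y^0$ of at most $(3dq)^{2d}$ points covers $X$.* Put $r=dq$. The subgroup $r\Lambda$ has $r^p$ cosets in $\Lambda$. Fix a coset $\Gamma$ that meets $X$, and let $j$ be the affine dimension of the compact set $X\cap\Gamma$. Choose $x_0,\dots,x_j\in X\cap\Gamma$ spanning a simplex of maximal $j$-dimensional volume. By maximality, the barycentric coordinates $\lambda_i$ of any $x\in X\cap\Gamma$ satisfy $|\lambda_i|\le1$.

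For $i\ge1$, round $(1-1/q)\lambda_i$ up to a multiple $\nu_i$ of $1/r$, and set $\nu_0=1-\sum_{i\ge1}\nu_i$. The point

$$y=\sum_{i=0}^j\nu_ix_i=x_0+\sum_{i=1}^j\nu_i(x_i-x_0)$$

lies in $\Lambda$, because $x_i-x_0\in r\Lambda$.

The numbers $\nu_i-(1-1/q)\lambda_i$, $0\le i\le j$, sum to $1/q$. Those with $i\ge1$ lie in $[0,1/r)$, so the one with $i=0$ is nonnegative too. Hence $y\in X$ and $y$ covers $x$. Since $|\nu_i|\le1$ for $i\ge1$, at most $r^p(2r+1)^d\le(3dq)^{2d}$ points arise over all cosets.

*Step 2: for every finitely supported probability measure $\pi$ on $X$, some $y\in X$ covers a set of mass at least*

$$\gamma=(2q)^{-p}(4q)^{-d}.$$

Some coset $\Gamma$ of $q\Lambda$ has mass at least $q^{-p}$. Condition $\pi$ on $\Gamma$, and apply Lemma 4 after the translation and scaling that map $\Gamma$ onto $\Lambda$. This gives a probability measure $\pi'\le(2q)^p\pi$, supported on $X\cap\Gamma$, with mean $b\in\Gamma$.

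Let $A$ be the set that Lemma 5 provides for $\pi'$. Then $\pi(A)\ge\gamma$. Fix $x'\in A$ and put

$$y=x'+(b-x')/q.$$

Since $b-x'\in q\Lambda$, we have $y\in\Lambda\cap C=X$. For every $x\in A$,

$$y=\Big(1-\frac1q\Big)x+\frac1q\Big(b+(q-1)(x'-x)\Big).$$

By Lemma 5, $y$ covers $x$.

*Step 3: greedy selection.* Apply Step 2 repeatedly to the uniform measure on the points of $Y^0$ that are not yet covered. Each application covers at least a fraction $\gamma$ of them. The selected points form a set $Y_q$ that covers $Y^0$. Using $\ln(3dq)\le dq$ and $d^2/2^d\le9/8$, we get

$$|Y_q|\le1+\gamma^{-1}\ln|Y^0|\le1+2d^2q\,2^{-d}(4q)^{2d}\le(4q)^{2d+1}.$$

Combining the two covering steps, for each $x\in X$ there are $y\in Y_q$ and $z\in C$ with $y=(1-\eta)x+\eta z$, where $\eta=1-(1-1/q)^2\le2/q$. By convexity $F(z)\le\sup_XF$, and so $F(y)\le(1-2/q)F(x)+(2/q)\sup_XF$. Taking the infimum over $x$ proves (7). ■

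Exponential dependence on $d$ is necessary. If $X=\{0,1\}^d$ and $q\ge3$, the functions $F(x)=\|x-v\|_\infty$ force every vertex $v$ into $Y_q$.

In the rest of the paper we write $Y^\epsilon=Y_q$ with $q=\lceil40M\rceil$. Under (B1)–(B3), Theorem 6 applied to $F(x)=\mu_x$ gives

$$\ln|Y^\epsilon|\le24\,d\ln(2M),\qquad\mu_{y^*}\le\epsilon/20\ \text{ for some }y^*\in Y^\epsilon.\tag{8}$$

## 4 Fixed Sample Sizes

### 4.1 Uniform Estimation of Optimality Gaps

A union bound over $Y^\epsilon$ would give (2) with an extra factor $\ln(2M)$. To avoid it, we show that the variables $u_x$ are close to $2^p$ linear families of dimension at most $d+1$. Below, $\operatorname{sd}$ denotes standard deviation.

**Lemma 7** *Assume (B1)–(B3). Let $Y\subseteq X$ be finite and let $0<\delta\le1$. There is a map $\phi:Y\to Y$ taking at most $2^p(3/\delta)^{d+1}$ values such that*

$$\operatorname{sd}(u_x-u_{\phi(x)})\le\delta\sqrt{\kappa_\epsilon}+2\sqrt T\qquad\text{for all }x\in Y.\tag{9}$$

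**Proof.** The set $W=\{x\in C:\mu_x<0\}$ is convex and misses $\Lambda$. For each subset of $Y$ whose convex hull meets $W$, choose one point of the intersection. The convex hull $Z$ of the chosen points is a compact subset of $W$.

Lemma 3 splits $Y$ into at most $2^p$ parts whose hulls miss $Z$. By the choice of $Z$, these hulls also miss $W$. Fix one part $Y'$, so that $\mu_w\ge0$ on $\operatorname{conv}Y'$.

For $x\in Y'$, let $v_x=(x,1)/(\mu_x+\epsilon)\in\mathbb R^{d+1}$. We claim that, for real coefficients $\lambda_x$,

$$\sum_{x\in Y'}\lambda_xv_x=0\quad\Longrightarrow\quad E\Big|\sum_{x\in Y'}\lambda_xu_x\Big|\le\sum_{x\in Y'}|\lambda_x|.\tag{10}$$

If $\lambda\ne0$, its positive and negative parts satisfy $\sum\lambda_x^+v_x=\sum\lambda_x^-v_x=\tau(w,1)$ for some $\tau>0$ and $w\in\operatorname{conv}Y'$. By (B2), both variables

$$\sum_x\lambda_x^\pm u_x-\tau g(w)$$

are nonnegative. Their means are at most $\sum_x\lambda_x^\pm$, because $Eu_x\le1$ and $\mu_w\ge0$. Their difference is $\sum_x\lambda_xu_x$, which proves (10).

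Give the span of the $v_x$ the norm $\|v\|=\min\{\sum|\lambda_x|:v=\sum\lambda_xv_x\}$. All $v_x$ lie in its unit ball. By comparing volumes, a maximal subfamily with pairwise distances greater than $\delta$ has at most $(3/\delta)^{d+1}$ members. Choose $\phi(x)$ so that $v_{\phi(x)}$ is a member within distance $\delta$ of $v_x$.

Then $v_x-v_{\phi(x)}=\sum_z\lambda_zv_z$ with $\sum|\lambda_z|\le\delta$. Write

$$u_x-u_{\phi(x)}=\sum_z\lambda_zu_z+R.$$

The sum has standard deviation at most $\delta\sqrt{\kappa_\epsilon}$. By (10), $E|R|\le2+\delta\le3$. Hence (4) gives $ER^2\le3T+2\le4T$, and (9) follows. ■

**Proposition 8** *Assume (B1)–(B3). Let $Y\subseteq X$ be finite and nonempty, and let $t\ge0$. If*

$$n\ge c_0\big[\kappa_\epsilon(d+t)+T(d+t+\ln|Y|)\big],$$

*then, with probability at least $1-e^{-t}$,*

$$\big|\bar f_n(x)-\bar f_n(x^*)-\mu_x\big|\le\frac{\mu_x+\epsilon}{20}\qquad\text{for all }x\in Y.\tag{11}$$

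**Proof.** We use chaining. Put $a=d+t$ and $\delta_k=3\exp(-2^k)$. Let $J$ be the least $k\ge1$ with $3a2^k\ge\ln|Y|$. Then $a2^J\le2a+\ln|Y|$.

For $1\le k<J$, let $\phi_k$ be the map of Lemma 7 with $\delta=\delta_k$, and let $\phi_J$ be the identity. Each $\phi_k$ satisfies (9) with $\delta_k$ and takes at most $\exp(3a2^k)$ values.

With the convention $u_{\phi_0(x)}=0$, let $Z_{k,x}$ be $u_{\phi_k(x)}-u_{\phi_{k-1}(x)}$ minus its mean. Then $u_x-Eu_x=\sum_{k=1}^JZ_{k,x}$. At level $k$ there are at most $\exp(6a2^k)$ distinct variables. Each satisfies the hypotheses of Lemma 1, and

$$\sqrt{EZ_{k,x}^2+2}\le2\delta_{k-1}\sqrt{\kappa_\epsilon}+5\sqrt T.$$

For $k\ge2$ this follows from (9), and for $k=1$ from $\delta_0>1$.

Apply (5) with $s=7a2^k$. The total failure probability is at most $\sum_{k\ge1}2\exp(-a2^k)\le e^{-a}\le e^{-t}$. Outside the failure event, the sample mean of every $u_x$ differs from $Eu_x$ by at most

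$$\sum_{k=1}^J\left[\big(2\delta_{k-1}\sqrt{\kappa_\epsilon}+5\sqrt T\big)\sqrt{\frac{14a2^k}n}+\frac{7Ta2^k}n\right].$$

Since $\sum_k\delta_{k-1}2^{k/2}$ converges, this is at most

$$c\left[\sqrt{\frac{\kappa_\epsilon a}n}+\sqrt{\frac{T(a+\ln|Y|)}n}+\frac{T(a+\ln|Y|)}n\right].$$

For $c_0$ large enough, the last expression is at most $1/20$. Multiplying by $\mu_x+\epsilon$ gives (11). ■

### 4.2 Sufficient Sample Sizes

The following theorem is our main result. Part (i) gives the upper bound in (2), and part (ii) gives (3).

**Theorem 9** *Assume (B1)–(B3), $0<\epsilon\le B$ and $0<\alpha<1$.*

*(i) If*

$$n\ge c\big[\kappa_\epsilon D+T\big(D+d\ln(2M)\big)\big],\tag{12}$$

*then, with probability at least $1-\alpha$, every minimizer of $\bar f_n$ over $Y^\epsilon$ is $\epsilon$-optimal for (SP). In particular, for a larger absolute constant, it suffices that*

$$n\ge c\,\frac{B^2}{\epsilon^2}\Big(d+\ln\frac1\alpha\Big).$$

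*(ii) If $X$ is finite and $n\ge c[\kappa_\epsilon D+T(D+\ln|X|)]$, then, with probability at least $1-\alpha$, every optimal solution of (SP$_n$) is $\epsilon$-optimal for (SP).*

**Proof.** (i) By (8) and Proposition 8 with $t=\ln(1/\alpha)$, inequality (11) holds on $Y^\epsilon$ with probability at least $1-\alpha$. A minimizer $\hat x$ satisfies $\bar f_n(\hat x)\le\bar f_n(y^*)$. On that event,

$$\tfrac{19}{20}\mu_{\hat x}-\tfrac1{20}\epsilon\le\tfrac{21}{20}\mu_{y^*}+\tfrac1{20}\epsilon,\qquad\text{and so}\qquad\mu_{\hat x}\le\epsilon/6.\tag{13}$$

The last assertion follows from $\kappa_\epsilon\le4M^2$ and $T\ln(2M)\le cM^2$.

(ii) Apply Proposition 8 with $Y=X$. An optimal solution $\hat x$ of (SP$_n$) has $\bar f_n(\hat x)\le\bar f_n(x^*)$, so (11) gives $\mu_{\hat x}\le\epsilon/19$. ■

### 4.3 Necessary Sample Sizes

We first bound the sample size of an arbitrary procedure from below, with a hypercube construction of the kind used in [1]. A procedure may know $X$ and $f$, may randomize, and may choose its sample size $N$ sequentially.

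**Proposition 10** *Let $0\le p\le d$, $\alpha\le1/4$ and $10\le\kappa\le M^2/40$. There are $X$, $f$ and a finite family of distributions satisfying (B1), (B2), (B3′) and $\kappa_\epsilon\le\kappa$, with the following property. Any procedure that returns an $\epsilon$-optimal solution with probability at least $1-\alpha$ under each of these distributions has $EN\ge\kappa D/110$ under one of them.*

**Proof.** Put $\tau=\epsilon\sqrt{40\kappa}\le B$ and $\theta=10\epsilon/\tau\le1/2$. Let $X=[0,1]^d\cap\Lambda$ and $f(x,(j,s))=\tau sx_j$. For $v\in\{0,1\}^d$, let $P_v$ make $j$ uniform on $\{1,\dots,d\}$ and give $s\in\{-1,1\}$ the conditional mean $\theta(1-2v_j)$. Let $P_\circ$ be the corresponding distribution with conditional mean zero.

Under $P_v$ the optimum is $v$. With $\rho=\|x-v\|_1/d$, we have $\mu_x=10\epsilon\rho$ and $\operatorname{Var}g(x)\le\tau^2\rho$. Since $(10\rho+1)^2\ge40\rho$, it follows that $\kappa_\epsilon\le\kappa$.

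Let $G_v$ be the event that the procedure stops with an output satisfying $\|x-v\|_1\le d/10$. Then $P_v(G_v)\ge1-\alpha$. For the opposite vertex $\bar v$, we have $P_{\bar v}(G_v)\le\alpha$. By Hoeffding's inequality, a fixed $x$ is within distance $d/10$ of at most a fraction $e^{-0.32d}$ of the vertices. Hence some $v$ has $P_\circ(G_v)\le e^{-0.32d}$. Fix this $v$.

For any alternative $P'$, the sequential change-of-measure inequality states that

$$E_vN\cdot\mathrm{KL}(P_v\|P')\ge\mathrm{kl}\big(P_v(G_v),P'(G_v)\big).$$

Here KL is the relative entropy of one observation and kl is binary relative entropy. This is [17, Lemma 1], applied to $\min\{N,n\}$ with $n\to\infty$.

We have $\mathrm{KL}(P_v\|P_\circ)\le\theta^2$ and $\mathrm{KL}(P_v\|P_{\bar v})\le3\theta^2$. Also $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$ and $\mathrm{kl}(1-\alpha,\alpha)\ge\frac13\ln(1/\alpha)$. Therefore

$$\theta^2E_vN\ge0.24d-\ln2,\qquad9\theta^2E_vN\ge\ln(1/\alpha).$$

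Adding these inequalities and using $\alpha\le1/4$ gives $10\theta^2E_vN\ge0.24D$. The claim follows from $\theta^2=2.5/\kappa$. ■

For $\epsilon\le B/20$ we may take $\kappa=M^2/40$. Theorem 9(i) and Proposition 10 then establish (2). Under (B3′), they also identify the minimax order as $\kappa D$ on the subclass $\kappa_\epsilon\le\kappa$, whenever $M\ln(2M)\le\kappa\le M^2/40$ and $\alpha\le1/4$.

The next result shows why Theorem 9(i) restricts the feasible region. It is an integer version of an example of Feldman [15].

**Proposition 11** *Let $d=p=2$, $B=1$ and $\epsilon\le1/4$. There are programs satisfying (B1), (B2), (B3′) and $\kappa_\epsilon\le M$, with $|X|$ arbitrarily large, for which the following holds. If $n\le M\ln|X|/12$, then, with probability at least $1-1/e$, some optimal solution of (SP$_n$) has optimality gap $2\epsilon$.*

**Proof.** For $m\ge2$, let $X=\{x\in\mathbb Z^2:1\le x_1\le m,\ x_1^2\le x_2\le m^2\}$, so that $m\le|X|\le m^3$. Let $\tilde\xi_1,\dots,\tilde\xi_m$ be independent Bernoulli variables with mean $2\epsilon$, and set

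$$f(x,\xi)=\max_{1\le t\le m}\ \xi_t\,(1-x_2+2tx_1-t^2)^+.$$

This function is convex in $x$. On $X$, the quantity $x_2-2tx_1+t^2=(x_2-x_1^2)+(x_1-t)^2$ is a nonnegative integer that vanishes only at $(t,t^2)$. Thus $f$ equals $\xi_t$ at $(t,t^2)$, and it equals zero at all other feasible points, including $(1,2)$. Consequently $z^*=0$ and $\kappa_\epsilon\le2\epsilon/(3\epsilon)^2\le M$.

The point $(t,t^2)$ solves (SP$_n$) if all $n$ observations of $\tilde\xi_t$ are zero. These $m$ events are independent, and each has probability $(1-2\epsilon)^n\ge e^{-4\epsilon n}\ge1/m$. At least one occurs with probability at least $1-1/e$. ■

## 5 Fixed-Width Sequential Procedure

### 5.1 Description

The sample size (12) depends on $\kappa_\epsilon$, which is usually unknown. Under (B3′), a sequential procedure can adapt to it. As in [7], one stream of observations generates candidates, an independent stream assesses them, and sampling ends when an inflated confidence interval is short enough.

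We modify the single replication interval of [6] by including the sampling error inside the maximization over comparison points. The empirical likelihood intervals of [19] use a related joint optimization. Let $s_n^2(y,x)$ be the sample variance of $f(y,\tilde\xi^i)-f(x,\tilde\xi^i)$, and define

$$n_k=2^k\lceil MD\rceil,\qquad\ell_k=\ln\frac{4k^2}\alpha,\qquad h_k=\frac\epsilon{20}+\frac{10B\ell_k}{n_k}.$$

The restricted sequential procedure (RSP) is as follows.

**RSP:**

*Input:* The bound $B$ and values $0<\epsilon\le B$, $0<\alpha<1$.

*Output:* A feasible solution with confidence interval $[0,\epsilon]$ on its optimality gap.

0. (Initialization) Construct $Y^\epsilon$ and set $k=1$.

1. (Candidate) With $n_k$ observations from the first stream, let $\hat x_k$ minimize $\bar f_{n_k}$ over $Y^\epsilon$.

2. (Assessment) With $n_k$ observations from the second stream, compute
$$U_k=\max_{x\in Y^\epsilon}\Big\{\bar f_{n_k}(\hat x_k)-\bar f_{n_k}(x)+s_{n_k}(\hat x_k,x)\sqrt{2\ell_k/n_k}\Big\}.$$

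3. (Stopping test) If $U_k+h_k\le\epsilon$, set $K(\epsilon)=k$ and return $\hat x_k$. Otherwise increase $k$ by one and go to 1.

Each stream may be augmented or resampled according to any fixed schedule. Let $N(\epsilon)$ be the total number of observations drawn. In all cases, $N(\epsilon)\le4n_{K(\epsilon)}$.

### 5.2 Validity and Expected Sample Size

**Theorem 12** *Assume (B1), (B2) and (B3′). For $0<\epsilon\le B$ and $0<\alpha<1$, RSP stops with probability one, and*

*(i)* $P\big(\mu_{\hat x_{K(\epsilon)}}\le\epsilon\big)\ge1-\alpha$;

*(ii)* $EN(\epsilon)\le c\big[(\kappa_\epsilon+M)\big(D+\ln\ln(3M)\big)+Md\ln(2M)\big]$.

**Proof.** Regard $\hat x_k$ and $U_k$ as defined for all $k$, whether or not the procedure has stopped. Almost sure stopping will follow from (ii).

(i) We use the empirical Bernstein inequality [21, Theorem 4]. Take $n\ge2$ i.i.d. variables in an interval of length $2B$, with sample variance $s_n^2$. With probability at least $1-2e^{-\ell}$, their expectation exceeds their sample mean by at most

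$$s_n\sqrt{2\ell/n}+\frac{14B\ell}{3(n-1)}.$$

Condition on the first stream and apply this to $f(\hat x_k,\tilde\xi)-f(y^*,\tilde\xi)$. Together with (8), it gives $P(\mu_{\hat x_k}>U_k+h_k)\le2e^{-\ell_k}$. These probabilities sum to less than $\alpha$.

(ii) Put $A=\kappa_\epsilon+M$ and $R_k=A(d+\ell_k)+Md\ln(2M)$. We first show that, for a sufficiently large $c_1$ and all $t\ge0$,

$$n_k\ge c_1(R_k+At)\quad\Longrightarrow\quad P(U_k+h_k>\epsilon)\le3e^{-t}.\tag{14}$$

By Proposition 8, inequality (11) holds on $Y^\epsilon$ in both streams, except with probability $2e^{-t}$.

Next, the variable $(u_x-Eu_x)^2$ is at most $4M^2$ and has mean at most $\kappa_\epsilon$. Put $s=t+\ln|Y^\epsilon|$. Apply Bernstein's inequality for bounded variables and a union bound. Except with probability $e^{-t}$, the second-stream sample mean of this variable is, for all $x\in Y^\epsilon$, at most

$$\kappa_\epsilon+\sqrt{\frac{8M^2\kappa_\epsilon s}{n_k}}+\frac{4M^2s}{3n_k}\le2\kappa_\epsilon+4M.$$

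The last inequality uses $n_k\ge Ms$. Each $u_x$ then has sample variance at most $8A$.

Sample standard deviation satisfies the triangle inequality, and $n_k\ge6400A\ell_k$ for $c_1$ large. Hence

$$s_{n_k}(\hat x_k,x)\sqrt{2\ell_k/n_k}\le(\mu_{\hat x_k}+\mu_x+2\epsilon)/20.$$

Combining this with (11) and (13), we obtain

$$U_k\le\max_{x\in Y^\epsilon}\Big\{\mu_{\hat x_k}-\mu_x+\frac{\mu_{\hat x_k}+\mu_x+2\epsilon}{10}\Big\}\le\frac{11}{10}\cdot\frac\epsilon6+\frac\epsilon5<\frac\epsilon2.$$

Also $h_k\le\epsilon/20+\epsilon/640$. This proves (14).

Let $k^*$ be the first $k$ with $n_k\ge2c_1R_k$. Since $\ell_{k^*+j}\le\ell_{k^*}+2j$, for each integer $j\ge0$ we have

$$R_{k^*+j}+Aj\le(1+3j)R_{k^*}\le2^{j+1}R_{k^*}.$$

By (14), $P(K(\epsilon)>k^*+j)\le3e^{-j}$. Therefore

$$EN(\epsilon)\le4n_{k^*}\Big(1+3\sum_{j\ge0}(2/e)^j\Big)\le c\,n_{k^*}.$$

Finally, $R_k\le cM^2D(1+\ln k)$ and $n_k\ge2^kMD$, so $k^*\le c\ln(3M)$. It follows that $\ell_{k^*}\le c+\ln(1/\alpha)+2\ln\ln(3M)$. If $k^*=1$, then $n_{k^*}\le4MD$. Otherwise, minimality of $k^*$ gives $n_{k^*}\le4c_1R_{k^*}$. Either case yields (ii). ■

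In the range $M\ln(2M)\le\kappa\le M^2/40$, the expected sample size of RSP matches Proposition 10 up to a constant and the additive term $\ln\ln(3M)$ beside $D$.

As an example of adaptation, suppose $\operatorname{Var}g(x)\le V\mu_x$ on $X$ for some constant $V$. This holds when $X$ is finite and the optimum is unique. Then $\kappa_\epsilon\le V/(4\epsilon)$, so $EN(\epsilon)=O(\epsilon^{-1}\ln(1/\epsilon))$ as $\epsilon\downarrow0$. For such finite programs, the rules of [7, Propositions 6 and 9], with inflation factor $1/\sqrt n$, use sample sizes asymptotic to $\epsilon^{-2}$.

## 6 Conclusions

For mixed-integer convex stochastic programs satisfying (B1)–(B3), the minimax sample size has order $(B/\epsilon)^2(d+\ln(1/\alpha))$ when $\epsilon\le B/20$ and $\alpha\le1/4$. A sampling approximation over a distribution-free set of feasible points attains this order. For bounded cost differences, the ordinary sampling approximation on a finite region pays for $\ln|X|$ only at order $1/\epsilon$. In the bounded case, a fixed-width rule also adapts to the variance with finite-sample coverage.

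We have not optimized the constants or tested the procedures numerically. The set $Y^\epsilon$ can have exponential size, and we give no efficient method to construct or search it. A natural next question is whether (2) can be attained by solving polynomially many ordinary mixed-integer convex programs.

## References

[1] A. Agarwal, P.L. Bartlett, P. Ravikumar, and M.J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58:3235–3249, 2012.

[2] S. Arya, G.D. da Fonseca, and D.M. Mount. Economical convex coverings and applications. In *ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[3] M. Baes, T. Oertel, and R. Weismantel. Duality for mixed-integer convex minimization. *Mathematical Programming*, 158:547–564, 2016.

[4] D. Bartl and S. Mendelson. On Monte-Carlo methods in convex stochastic optimization. arXiv:2101.07794, 2021.

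[5] A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization*, 27:866–889, 2017.

[6] G. Bayraksan and D.P. Morton. Assessing solution quality in stochastic programs. *Mathematical Programming*, 108:495–514, 2006.

[7] G. Bayraksan and P. Pierre-Louis. Fixed-width sequential stopping rules for a class of stochastic programs. *SIAM Journal on Optimization*, 22:1518–1548, 2012.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] G.C. Calafiore, D. Lyons, and L. Fagiano. On mixed-integer random convex programs. In *IEEE Conference on Decision and Control*, pages 3508–3513, 2012.

[10] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In *International Conference on Artificial Intelligence and Statistics*, 2024.

[11] H. Cheng, Y. Zheng, M. Molinaro, and A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.

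[12] D. Dadush, F. Eisenbrand, and T. Rothvoss. From approximate to exact integer programming. In *Integer Programming and Combinatorial Optimization*, 2023.

[13] J.A. De Loera, R.N. La Haye, D. Oliveros, and E. Roldán-Pensado. Chance-constrained convex mixed-integer optimization and beyond: Two sampling algorithms within S-optimization. *Journal of Convex Analysis*, 25:201–218, 2018.

[14] J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3:71–85, 1973.

[15] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Advances in Neural Information Processing Systems*, 2016. Full version: arXiv:1608.04414.

[16] H. Huang, B.A. Slomka, T. Tkocz, and B.-H. Vritsiou. Improved bounds for Hadwiger's covering problem via thin-shell estimates. *Journal of the European Mathematical Society*, 24:1431–1448, 2022.

[17] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17:1–42, 2016.

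[18] A.J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12:479–502, 2001.

[19] H. Lam and E. Zhou. The empirical likelihood approach to quantifying uncertainty in sample average approximation. *Operations Research Letters*, 45:301–307, 2017.

[20] H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

[21] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *Conference on Learning Theory*, 2009.

[22] V.D. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, 152:314–335, 2000.

[23] A. Shapiro. Monte Carlo sampling methods. In A. Ruszczyński and A. Shapiro, editors, *Handbooks in Operations Research and Management Science, Volume 10: Stochastic Programming*, pages 353–425. Elsevier, 2003.
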